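\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\pfa}{\mathcal{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathrm{I}(#1)}

\title{Exact Computation of Expected Hypervolume Improvement\\ in Time $O(n^{(1/4-\delta)d})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective Bayesian global optimization often selects its next evaluation by maximizing the Expected Hypervolume Improvement (EHVI). For a Pareto-front approximation with $n$ points and $d\ge4$ objectives, the box decomposition method of Yang, Emmerich, Deutz and B\"ack calculates this criterion in time $O(2^{d-1}n^{\lfloor d/2\rfloor})$. A reduction to Chan's hypervolume algorithm lowers the exponent to $d/3$, and reductions from clique detection indicate that combinatorial algorithms cannot go below $d/4$. This paper gives an algebraic algorithm that passes both values. There are absolute constants $\delta>0$ and $d_0$ such that, for every fixed $d\ge d_0$, the exact EHVI can be calculated deterministically in time $O(n^{(1/4-\delta)d})$. The algorithm turns the integration into many evaluations of a few trilinear forms, and carries out these evaluations jointly at an amortized cost below the square root of the size of a form. The same bound holds for the Probability of Improvement and for the hypervolume indicator. The result is asymptotic: $\delta$ is very small and $d_0$ is very large.
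\end{abstract}

\section{Introduction}\label{sec:intro}

When objective functions are expensive, an optimizer can afford only a few evaluations and has to place them with care. Multi-objective Bayesian global optimization (MOBGO) does so by fitting a Gaussian process to each objective and ranking candidate solutions by an infill criterion. The \emph{Expected Hypervolume Improvement} (EHVI), introduced by Emmerich \cite{emmerich2005}, is a standard choice. It is an integral over the region that the $n$ archived objective vectors do not dominate, and the cost of this integral grows quickly with the number $d$ of objectives.

Exact algorithms were given by Emmerich et al.\ \cite{emmerich2011} for two objectives and by Couckuyt et al.\ \cite{couckuyt} for more. Hupkens et al.\ \cite{hupkens} reached $O(n^2)$ for $d=2$ and $O(n^3)$ for $d=3$. Yang, Emmerich, Deutz and B\"ack \cite{yang} presented $\Theta(n\log n)$ algorithms for these two cases. Using the box decompositions of \cite{daechert,lacour}, they also obtained the bound $O(2^{d-1}n^{\lfloor d/2\rfloor})$ for $d\ge4$, and they asked for faster methods when $d$ is large. Deng et al.\ \cite{deng} later showed that a change of coordinates turns the EHVI into an ordinary hypervolume improvement. Chan's algorithm for unions of orthants \cite{chan2013} therefore calculates it in time $O(n^{d/3}\operatorname{polylog}n)$. To our knowledge this is the best published bound for $d\ge4$; see also the recent overview in \cite{emmerich2026}.

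In the other direction, Chan \cite{chan2010} reduced the detection of a $k$-clique in an $N$-vertex graph to the volume of a union of $O(N^2)$ boxes in dimension $k$. Bringmann \cite{bringmann} reduced that problem to the hypervolume indicator in dimension $2k$. For even $d\ge6$, a hypervolume algorithm with exponent below $d/4$ thus finds cliques polynomially faster than exhaustive search, which combinatorial algorithms are conjectured not to do.

The contribution of this paper is an algebraic algorithm with running time
\[
O\big(n^{(1/4-\delta)d}\big)\qquad\text{for every fixed } d\ge d_0,
\]
where $\delta>0$ and $d_0$ are absolute constants (Theorem~\ref{thm:main}). The objective space is cut into cells in the manner of Overmars and Yap \cite{oy}. In each cell most points constrain at most three coordinates, and we show that all of these points can be replaced by products with only $O(d)$ small factors. The few remaining points are shared by many cells and are stored in one array. The integral then becomes a long list of evaluations of trilinear forms defined by such arrays. Evaluating them by rectangular matrix multiplication alone would give an exponent close to $d/4$. The last step, a faster way to evaluate one trilinear form on many inputs, gives the saving $\delta$.

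The algebraic tools have recent origins. Hrube\v{s} \cite{hrubes} found subquadratic sum-of-squares formulas. Alman et al.\ \cite{alman} interpret these as decompositions of a product of two inner products, and they count hypercliques faster than exhaustive search by splitting a tensor power of the identity into two parts. Lemma~\ref{lem:identity} below is an unbalanced identity of this kind, proved by the same type of splitting. Lemma~\ref{lem:split} is a form of the subexponential algorithms for sparse constraint systems by which OpenAI and Anthropic refuted the Exponential Time Hypothesis; see the account in \cite{alman} and the extension to counting in \cite{ringcsp}. We claim no credit for that phenomenon. A full proof is included because we need a version with free variables. The steps contributed here are Lemmas~\ref{lem:soft}, \ref{lem:hard} and~\ref{lem:batch} and their combination.

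Section~\ref{sec:mobgo} fixes the setting and quotes three classical results. Section~\ref{sec:def} defines the criteria and writes the EHVI as a finite sum. Section~\ref{sec:calc} describes the partitioning, the calculation of the EHVI, and its extension to the Probability of Improvement (PoI). Section~\ref{sec:concl} discusses limitations and open questions.

\section{Multi-objective Bayesian Global Optimization}\label{sec:mobgo}

All $d$ objectives are maximized. An iteration of MOBGO fits the models, searches for a candidate with a large infill criterion, evaluates that candidate, and updates the archive. As in \cite{yang}, the objectives are modeled independently. The prediction at a candidate is therefore a vector $Y$ with independent components $Y_j\sim\mathcal N(\mu_j,\sigma_j^2)$, $\sigma_j>0$. We study one evaluation of the criterion, with no preprocessing.

\subsection{Notations}

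\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Description\\
\midrule
$\pfa$, $n$, $\mathbf r$ & Pareto-front approximation in $\R^d$, its size, reference point\\
$\phi$, $\Phi$ & Standard normal density and distribution function\\
$[d]$ & The set $\{1,\dots,d\}$\\
$\ind{\cdot}$ & $1$ if the condition holds, $0$ otherwise\\
$x\le p$, $x<p$ & The inequality holds in every coordinate\\
$x_S$ & The coordinates of $x$ with index in $S$\\
$\Omega$ & The grid $\{0,\dots,n\}^d$\\
$L$ & $\lceil\log_2(n+d+1)\rceil$; grid coordinates are written with $L$ bits\\
$x_j|\lambda$ & The prefix formed by the $\lambda$ most significant bits of $x_j$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Cost model and quoted results}

Arithmetic operations and comparisons on real numbers, operations on $O(\log n)$-bit indices, and evaluations of $\phi$ and $\Phi$ have unit cost. The dimension is fixed, and $n$ is assumed large compared with $d$ and all other constants. The notation $O(\cdot)$ may hide a factor depending on $d$. The notation $\tO(\cdot)$ also hides a power of $\log n$ whose exponent depends on $d$. Our probabilistic arguments only choose among a number of objects that is independent of $n$. These choices are made by exhaustive search, so the algorithm is deterministic.

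\begin{fact}[Lotti and Romani \cite{lotti}]\label{fact:mm}
For every $\eta>0$ there is an integer $k(\eta)$ such that an $N\times N$ matrix and an $N\times N^{k(\eta)}$ matrix can be multiplied with $O(N^{k(\eta)+1+\eta})$ arithmetic operations. Hence a matrix with at most $N$ rows and columns can be applied to $Q$ vectors in time $O\big((Q+N^{k(\eta)})N^{1+\eta}\big)$.
\end{fact}

\begin{fact}[Behrend \cite{behrend}]\label{fact:behrend}
A subset of $[N]$ of size $N^{1-o(1)}$ in which $e_1+e_3=2e_2$ implies $e_1=e_2=e_3$ can be constructed in time polynomial in $N$.
\end{fact}

\begin{fact}[Shearer's inequality \cite{shearer}]\label{fact:shearer}
Let $\mathcal D$ be a finite set of tuples, and let $S_1,\dots,S_k$ be sets of positions that cover every position at least twice. If $\mathcal D_i$ is the projection of $\mathcal D$ to $S_i$, then $|\mathcal D|^2\le\prod_i|\mathcal D_i|$.
\end{fact}

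\section{Definitions}\label{sec:def}

We assume that $\mathbf r\le y$ for all $y\in\pfa$.

\begin{definition}[Hypervolume and Hypervolume Improvement]
The \emph{hypervolume indicator} $\mathrm{HV}(\pfa)$ is the volume of $\bigcup_{y\in\pfa}[\mathbf r,y]$. The \emph{non-dominated space} $\mathrm{ndom}(\pfa)$ consists of all $z\ge\mathbf r$ outside this union. The \emph{hypervolume improvement} $\mathrm{HVI}(y)$ of $y\in\R^d$ is the volume of $\{z\in\mathrm{ndom}(\pfa):z\le y\}$.
\end{definition}

\begin{definition}[EHVI and PoI]
For the predictive vector $Y$, let
\[
\mathrm{EHVI}=\E\,\mathrm{HVI}(Y),\qquad \mathrm{PoI}=\Pr(\text{no } y\in\pfa \text{ satisfies } Y\le y).
\]
\end{definition}

For each $j$, sort the $j$-th coordinates of the points as $t_{j,1}\le\dots\le t_{j,n}$, breaking ties arbitrarily. Put $t_{j,0}=r_j$ and $t_{j,n+1}=\infty$. Replacing each coordinate by its position in this order gives the set $P\subseteq[n]^d$ of \emph{rank vectors}. No two rank vectors agree in any coordinate.

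\begin{definition}[Weighted non-dominated sum]
For a set $A$ of integer vectors, let $F_A(x)=\ind{\text{no } p\in A\text{ satisfies } x<p}$. For weights $w_j:\{0,\dots,n\}\to\R$, let
\begin{equation}\label{eq:V}
V(P,w)=\sum_{x\in\Omega}F_P(x)\prod_{j=1}^d w_j(x_j).
\end{equation}
\end{definition}

\begin{example}\label{ex:front}
The front $\{(2,7),(4,5),(6,1)\}$ has the rank vectors $(1,3)$, $(2,2)$ and $(3,1)$. On $\Omega=\{0,1,2,3\}^2$ we have $F_P(x)=\ind{x_1+x_2\ge3}$.
\end{example}

The next lemma is a discrete form of the transformation in \cite{deng}. Write
\[
\psi_j(t)=\int_t^\infty\Pr(Y_j\ge z)\,dz=\sigma_j\,\phi\Big(\frac{t-\mu_j}{\sigma_j}\Big)+(\mu_j-t)\Big(1-\Phi\Big(\frac{t-\mu_j}{\sigma_j}\Big)\Big),\qquad\psi_j(\infty)=0 .
\]

\begin{lemma}\label{lem:sum}
$\mathrm{EHVI}=V(P,w)$ for the weights $w_j(i)=\psi_j(t_{j,i})-\psi_j(t_{j,i+1})$.
\end{lemma}

\begin{proof}
By Tonelli's theorem and independence, $\mathrm{EHVI}=\int_{\mathrm{ndom}(\pfa)}\prod_j\Pr(Y_j\ge z_j)\,dz$. Up to a null set, $\mathrm{ndom}(\pfa)$ is the disjoint union of the boxes $\prod_j(t_{j,x_j},t_{j,x_j+1})$ with $F_P(x)=1$. The integral over such a box is $\prod_jw_j(x_j)$.
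\end{proof}

The ranks and weights are found in time $O(n\log n)$. It remains to evaluate \eqref{eq:V}.

\section{Efficient EHVI Calculation}\label{sec:calc}

Section~\ref{sec:part} is geometric and rewrites the function $F_P$. Section~\ref{sec:ehvi} is algebraic and sums the resulting expression. Throughout, $d\ge4$, and $\rho\in(0,1/4]$ is a constant to be chosen at the end.

\subsection{Partitioning a non-dominated space}\label{sec:part}

\subsubsection{Prisms and cells}

A point $p$ \emph{crosses} a box $\prod_j\{l_j,\dots,l'_j\}\subseteq\Omega$ \emph{in coordinate $j$} if $l_j<p_j\le l'_j$. Otherwise $\ind{x_j<p_j}$ is constant on the box. The following partition is a variant of the one in \cite{oy}.

\begin{lemma}\label{lem:cells}
Let $g$, $m$ and $a<d$ be positive integers with $n\le g^4m$. The grid $\Omega$ can be partitioned into $O(g^{d-a})$ boxes, called \emph{prisms}, and each prism into $O((gm)^a)$ boxes, called \emph{cells}, with the following property. Each prism has a set $H\subseteq P$ of at most $\binom d4m$ \emph{hard} points, and every other point crosses each cell of the prism in at most three coordinates. The construction takes time $\tO(n)$ per cell.
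\end{lemma}

\begin{proof}
Let $g_j=g$ for $j\le d-a$ and $g_j=gm$ for $j>d-a$. Starting from $\Omega$, we cut the coordinates $j=1,\dots,d$ in turn, separately in each current box. For $S\subseteq[j-1]$, let $P_S$ be the set of points that cross the current box in all coordinates of $S$. For each nonempty $P_S$, sort the values $p_j$ with $p\in P_S$, and start a new interval at every $\lceil|P_S|/g_j\rceil$-th value. This creates $O(g_j)$ sub-boxes. Each is crossed in coordinate $j$ by fewer than $|P_S|/g_j$ points of $P_S$.

By induction, for every nonempty set $S$ of processed coordinates, fewer than $n/\prod_{j\in S}g_j$ points cross a current box in all of $S$. The prisms are the boxes after step $d-a$, and the cells are the boxes after step $d$. Call a point hard if it crosses the prism in at least four of the first $d-a$ coordinates. Each set of four such coordinates accounts for fewer than $n/g^4\le m$ points. A set of four coordinates that includes one of the last $a$ accounts for fewer than $n/(g^4m)\le1$ points in a cell, that is, for none.
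\end{proof}

The points of $P\setminus H$ are called \emph{soft}. Since $F_P=F_H\,F_{P\setminus H}$, the two kinds can be treated separately.

\subsubsection{The soft points}

Soft points can impose a constraint on every triple of coordinates. Monotonicity allows us to reduce these $\binom d3$ constraints to $O(d)$ by fixing a small fraction of the coordinates. The choice of these coordinates uses random sampling in the style of Clarkson \cite{clarkson}.

\begin{lemma}\label{lem:soft}
On each cell, $F_{P\setminus H}$ is a sum of $\tO(n^{10\rho d})$ products. Each product has at most $5\rho^{-3}d$ factors, and each factor depends on at most three coordinates. Tables of all factors can be computed in time $\tO(n^{10\rho d+4})$.
\end{lemma}

\begin{proof}
For a soft point $p$, the function $\ind{x<p}$ either vanishes on the cell or equals the product of $\ind{x_j<p_j}$ over the crossed coordinates. Hence, on the cell,
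\[
F_{P\setminus H}(x)=\prod_{S\subseteq[d],\,|S|=3}h_S(x_S),
\]
where each $h_S:\{0,\dots,n\}^S\to\{0,1\}$ is non-decreasing. These functions are tabulated in time $O(n^4)$.

\emph{Step 1: expansion by prefixes.}
For $0\le\lambda\le L$, let $\lfloor x_j\rfloor_\lambda$ be $x_j$ with all bits after the first $\lambda$ set to zero. Let $T_{j,\lambda}$ be the operator that substitutes $\lfloor x_j\rfloor_\lambda$ for $x_j$, and let $T_{j,-1}=0$. The differences $T_{j,\lambda}-T_{j,\lambda-1}$ sum to the identity. Applying this to each argument of each $h_S$ expands $\prod_Sh_S$ into $\tO(1)$ products $\prod_Sf_S$, where
\[
f_S=\Big(\prod_{j\in S}\big(T_{j,\lambda(S,j)}-T_{j,\lambda(S,j)-1}\big)\Big)h_S .
\]
Fix one choice of the lengths $\lambda(S,j)$. The function $f_S$ depends only on the prefixes $x_j|\lambda(S,j)$, $j\in S$. It also has the following property.
\begin{quote}
$(*)$ If two arguments of $f_S$ are fixed, then $f_S$ is nonzero for at most four values of the prefix of the third argument.
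\end{quote}
This is trivial if that prefix has length $\lambda=0$. Otherwise $f_S$ is a signed sum of at most four functions $h(\lfloor x_j\rfloor_\lambda)-h(\lfloor x_j\rfloor_{\lambda-1})$, with $h$ non-decreasing and $\{0,1\}$-valued. Such a difference is nonzero only if the least argument with $h=1$ lies in $(\lfloor x_j\rfloor_{\lambda-1},\lfloor x_j\rfloor_\lambda]$. These intervals are disjoint for different prefixes, which proves $(*)$.

\emph{Step 2: choice of the fixed coordinates.}
For $Z\subseteq[d]$, let $\lambda_j$ be the largest $\lambda(S,j)$ over the triples $S\ni j$ with $S\setminus\{j\}\subseteq Z$, or $0$ if there is none. Call $j$ \emph{open} in $S$ if $\lambda(S,j)>\lambda_j$. We claim that there are a set $Z$ with $|Z|\le10\rho d$ and a family $\mathcal F$ of at most $4\rho^{-3}d$ pairs and triples such that, whenever a triple has open coordinates, they all lie in one member of $\mathcal F$.

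Put each coordinate into $Z_1$ independently with probability $\rho$. For each $j$, scan the pairs $e\subseteq[d]\setminus\{j\}$ in non-increasing order of $\lambda(e\cup\{j\},j)$. Select a pair if it is disjoint from all pairs selected earlier in this scan, and stop after selecting a pair contained in $Z_1$. The selected pairs are disjoint, so their expected number is at most $\rho^{-2}$. Let $\Gamma$ be the set of edges that join each $j$ to the elements of its selected pairs. Then $\E|\Gamma|\le2\rho^{-2}d$. If $Z\supseteq Z_1$ and $j$ is open in $S$, then $S\setminus\{j\}$ was scanned, so it meets a selected pair. Thus every triple with an open coordinate contains an edge of $\Gamma$.

Next mark each edge of $\Gamma$ independently with probability $\rho^3$. Let $Z$ consist of $Z_1$ and the ends of the marked edges, so that $\E|Z|\le5\rho d$. Let $\mathcal F$ consist of $\Gamma$ and of all triples $e\cup\{j\}$, with $e\in\Gamma$ and $j\notin e$, in which $j$ is open. This family has the required covering property. To bound its size, fix $j$ and list the edges $e\in\Gamma$ that avoid $j$ in the order used above. The coordinate $j$ can be open in $e\cup\{j\}$ only if $e$ precedes all marked edges of the list. The expected number of such edges is at most $\rho^{-3}$. Hence $\E|\mathcal F|\le2\rho^{-2}d+\rho^{-3}d\le2\rho^{-3}d$. Some outcome satisfies $|Z|/(5\rho d)+|\mathcal F|/(2\rho^{-3}d)\le2$, and the claim follows.

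\emph{Step 3: enumeration.}
Enumerate the $O(n^{10\rho d})$ values of $x_Z$. For each value, $(*)$ leaves at most four candidates for each prefix $x_j|\lambda_j$ on the support of $\prod_Sf_S$. Enumerate these as well. The resulting events are disjoint, they cover the support, and the indicator of each is a product of $d$ functions of one coordinate. On each event, $f_S$ depends only on its open coordinates. Multiply together the functions assigned to the same member of $\mathcal F$, and absorb the constant ones into any factor. This leaves at most $d+|\mathcal F|\le5\rho^{-3}d$ factors, each with a table of size $O(n^3)$.
\end{proof}

\subsubsection{The hard points}

The non-dominated space of $m$ points has $O(m^{\lfloor d/2\rfloor})$ local lower bounds \cite{kaplan}, so one may hope to name its corners by $d$ labels with about $\sqrt m$ values each. The next lemma gives such a naming in which every coordinate of a corner can be read from a number of labels that does not grow with $d$.

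\begin{lemma}\label{lem:hard}
Let $H\subseteq P$ with $|H|+d\le4^b$, and let $U=\{0,1\}^b$. In time $\tO(4^{2bd})$ one can compute a representation
\begin{equation}\label{eq:hard}
F_H(x)=\sum_{\mathcal C}\ \sum_{u\in U^d}M_{\mathcal C}(u)\prod_{j=1}^d\ind{x_j\ge\varphi_{\mathcal C,j}(u)},\qquad x\in\Omega .
\end{equation}
The index $\mathcal C$ takes $\tO(4^{4\rho bd})$ values, each $M_{\mathcal C}$ is an integer array, and each function $\varphi_{\mathcal C,j}$ depends on at most $2\rho^{-3}$ of the labels $u_1,\dots,u_d$.
\end{lemma}

\begin{proof}
\emph{Step 1: corners.}
For each $j$, add to $H$ a sentinel with $j$-th coordinate $0$ and all other coordinates $n+j$. Now $|H|\le4^b$, and still no two points agree in any coordinate. The function $F_H$ is unchanged on $\Omega$ and vanishes on $\{-1,\dots,n\}^d\setminus\Omega$. By telescoping,
\begin{equation}\label{eq:corner}
F_H(x)=\sum_{v\in\Omega}c(v)\,\ind{v\le x},\qquad c(v)=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}F_H(v-e).
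\end{equation}
Call $v\in\Omega$ a \emph{corner} if $c(v)\ne0$. No $p\in H$ satisfies $v<p$ for a corner $v$, since all terms of $c(v)$ would vanish. Moreover, for each $j$ there is a point $p^j\in H$ with $p^j_j=v_j$ and $p^j\ge v$. Otherwise $F_H(v-e)$ would not depend on $e_j$, and the terms would cancel. The point $p^j$ is determined by $v_j$. Each $v_j$ has at most $4^b$ possible values, so the corners can be listed by exhaustive search.

\emph{Step 2: types.}
For $i\ne j$, let $\lambda_{ji}$ be the length of the longest common prefix of $p^j_i$ and $v_i$. The matrix $(\lambda_{ji})$ is the \emph{type} of $v$. There are $\tO(1)$ types, and we fix one. For each $i$, choose $\pi(i)\ne i$ that maximizes $\lambda_{\pi(i)i}$, and put $D_i=v_i|\lambda_{\pi(i)i}$. Among the corners of this type, the following hold.
\begin{itemize}
\item[(a)] $v_j$ determines $v_i|\lambda_{ji}$. In particular, $D_i$ is determined by $v_i$ and also by $v_{\pi(i)}$.
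\item[(b)] $v_j$ is determined by $D_j$ together with the prefixes $v_i|\lambda_{ji}$, $i\ne j$.
\end{itemize}
Statement (a) holds because $v_j$ determines $p^j$. For (b), suppose first that $\lambda_{ji}=L$ for some $i\ne j$. Then $p^j=p^i$, so $\lambda_{ij}=L$ and $D_j=v_j$. Otherwise let $v$ and $v'$ be corners of this type that share the stated prefixes, and let $p^j$ belong to $v$. For every $i\ne j$, the bit in position $\lambda_{ji}+1$ is $1$ in $p^j_i$ and $0$ in $v_i$. It is $0$ in $v'_i$ as well, because $v'$ has the same type. Hence $v'_i<p^j_i$ for all $i\ne j$. Since $v'<p^j$ is impossible, $v'_j\ge p^j_j=v_j$. By symmetry, $v'_j=v_j$.

\emph{Step 3: choice of the fixed coordinates.}
For $Z\subseteq[d]$, let
\[
N(j)=\{i\ne j:\ \lambda_{ji}>\lambda_{j'i}\text{ for all } j'\in Z\setminus\{i\}\}.
\]
These sets can only shrink when $Z$ grows. Put each coordinate into $Z$ independently with probability $\rho$. Fix $i$ and order the other coordinates $j$ by non-increasing $\lambda_{ji}$. Then $i\in N(j)$ only if $j$ precedes all members of $Z$ in this list. Hence $\E\sum_j|N(j)|\le d/\rho$, and the expected number of $j$ with $|N(j)|>\rho^{-2}$ is at most $\rho d$. Add these $j$ to $Z$, and take an outcome with $|Z|\le2\rho d$.

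Now consider the graph on $[d]$ with the edges $\{i,\pi(i)\}$. Each component has at most one cycle, and at most $\rho d$ components have more than $1/\rho$ vertices. Delete one vertex from each of these to make it a forest, and root the trees. Then repeatedly delete a lowest vertex whose subtree has more than $1/\rho$ vertices, and set that subtree aside. This happens at most $\rho d$ times. Add all deleted vertices to $Z$. Now $|Z|\le4\rho d$, every $j\notin Z$ has $|N(j)|\le\rho^{-2}$, and every component of the graph without $Z$ has at most $1/\rho$ vertices.

\emph{Step 4: labels.}
A \emph{class} $\mathcal C$ consists of the corners with a given type and a given $v_Z$. There are $\tO(4^{4\rho bd})$ classes. Within a class, (a) shows that $D_i$ is constant if $i\in Z$ or $\pi(i)\in Z$.

Let $S$ be a component of the graph without $Z$. For $j\in S$, the entries $D_i$ with $i=j$ or $\pi(i)=j$ are determined by $v_j$, so they jointly take at most $4^b$ values. Every non-constant $D_i$ with $i\in S$ occurs in two of these groups. By Fact~\ref{fact:shearer}, the tuple $D_S$ takes at most $2^{b|S|}$ values in the class. Number these values injectively by elements $u_S\in U^S$, and put $u_Z=0$. This assigns a label vector $u(v)$ to every corner of the class.

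For $j\in Z$, the coordinate $v_j$ is constant. Let $j\notin Z$. The prefix $v_i|\lambda_{ji}$ is always a prefix of $D_i$, and by (a) it is constant if $i\notin N(j)$. By (b), $v_j$ is therefore determined by the labels of the components that meet $N(j)\cup\{j\}$. These are at most $(\rho^{-2}+1)/\rho\le2\rho^{-3}$ labels. This defines $\varphi_{\mathcal C,j}$ with $\varphi_{\mathcal C,j}(u(v))=v_j$; table entries that belong to no corner are set to $0$. In particular, $v\mapsto u(v)$ is injective on the class. Put $M_{\mathcal C}(u(v))=c(v)$, and $M_{\mathcal C}=0$ elsewhere. Then \eqref{eq:corner} becomes \eqref{eq:hard}. Every table has at most $2^{bd}$ entries, and $4\rho\le1$, so the time bound follows.
\end{proof}

\begin{example}
For the points of Example~\ref{ex:front}, the corners $(0,3)$, $(1,2)$, $(2,1)$ and $(3,0)$ have coefficient $+1$. They correspond to the local lower bounds used in \cite{yang}. The three rank vectors are the remaining corners and have coefficient $-1$.
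\end{example}

\subsection{EHVI calculation}\label{sec:ehvi}

By Lemmas~\ref{lem:soft} and~\ref{lem:hard}, a cell contributes a sum of terms $\sum_uM(u)G(u)$. The array $M$ is shared by all cells of the prism. The function $G$ is a sum over $x$ of a product of $O(d)$ small factors. We first separate the arguments of $G$ and then exploit the sharing of $M$. Both steps use one identity.

\subsubsection{A decomposition of the identity}

\begin{lemma}\label{lem:identity}
Let $\ell\ge1$ be an integer, $|I|=2^{15\ell}$ and $|X|=2^{960\ell}$. There are index sets of sizes $|R_1|=2^{14\ell+1}|X|$ and $|R_2|=2|X|$ and integer arrays such that, for all $i,i'\in I$ and $x,x'\in X$,
\begin{equation}\label{eq:identity}
\ind{i=i'}\,\ind{x=x'}=\sum_{r\in R_1}\alpha_1(i,x,r)\,\beta_1(i',x',r)+\sum_{r\in R_2}\alpha_2(i,x',r)\,\beta_2(i',x,r).
\end{equation}
The arrays can be constructed in time $\ell^{O(1)}$ per entry.
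\end{lemma}

\begin{proof}
For a function of $(i,x,i',x')$, call its rank as a matrix with rows $(i,x)$ and columns $(i',x')$ its \emph{first rank}. Call its rank with rows $(i,x')$ and columns $(i',x)$ its \emph{second rank}. Both are subadditive, and both are multiplicative under Kronecker products.

Let $q=2^{15}$ and $k=2^6$. Let $\mathcal V_k$ be the space of homogeneous polynomials of degree $k$ in $\xi_1,\dots,\xi_q$. Its dimension is $\chi=\binom{q+k-1}{k}\le q^k=2^{960}$. By the product rule, the following identity of operators holds on $\mathcal V_k$:
\[
\ind{i=i'}\,\mathrm{Id}=\partial_i\circ\xi_{i'}-\xi_{i'}\circ\partial_i .
\]
Taking the entry $(x,x')$ in the monomial basis gives $\ind{i=i'}\ind{x=x'}=E_1+E_2$, where
\[
E_1=\sum_r\partial_i[x,r]\;\xi_{i'}[r,x'],\qquad E_2=-\sum_r\xi_{i'}[x,r]\;\partial_i[r,x'] .
\]
Here $r$ runs over the monomials of degree $k+1$ in $E_1$ and of degree $k-1$ in $E_2$. The first rank of $E_1$ is thus at most $\chi(q+k)/(k+1)\le2^9\chi$. The second rank of $E_2$ is at most $\chi k/(q+k-1)\le2^{-9}\chi$. The other two ranks are at most the order $2^{15}\chi$ of the matrices.

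Expand the $\ell$-th Kronecker power of $E_1+E_2$ into $2^\ell$ terms. A term with at least $\ell/3$ factors $E_1$ has first rank at most $2^{3\ell+10\ell}\chi^\ell$. The sum of these terms has first rank at most $2^{14\ell}\chi^\ell$. Every other term has more than $2\ell/3$ factors $E_2$, and hence second rank at most $2^{-6\ell+5\ell}\chi^\ell$. The sum of those terms has second rank at most $\chi^\ell$.

So far $x$ takes $\chi^\ell\le|X|$ values. Cover $X$ by $\lceil|X|/\chi^\ell\rceil\le2|X|/\chi^\ell$ disjoint blocks of at most that size, use the identity in each block, and pad with zero terms. This gives \eqref{eq:identity}. Every nonzero array entry is a product of $\ell$ entries of fixed integer matrices.
\end{proof}

\subsubsection{Separating the labels}

\begin{definition}[Sparse product]
A function of $x_1,\dots,x_d,u_1,\dots,u_d$, each with at most $2^L$ values, is a \emph{$\Delta$-sparse product} if it is given as a product of at most $\Delta d$ tables, each depending on at most $\Delta$ variables.
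\end{definition}

\begin{lemma}\label{lem:split}
For every $\varepsilon\in(0,1)$ and all positive integers $\Delta$ and $\tau$ there are a multiple $s$ of $\tau$ and a multiple $K_0$ of $s$ with the following property. Let $d$ be a multiple of $K_0$, and let $f(x,u)$ be a $\Delta$-sparse product. Then, in time $\tO(n^{\varepsilon d})$, the function $G(u)=\sum_xf(x,u)$ can be written as a sum of $O(n^{\varepsilon d})$ terms
\[
G_1(u_{J_1})\cdots G_s(u_{J_s}),
\]
where the $G_k$ are tables and $J_1,\dots,J_s$ is a partition of $[d]$ into equal parts. The partition may depend on the term.
\end{lemma}

\begin{proof}
Increase $\Delta$ by one and add constant factors, so that there are exactly $\Delta d$ factors and the $j$-th has $x_j$ and $u_j$ among its arguments, for $j\in[d]$. Put
\[
W=8\Delta^2dL,\qquad\eta=\frac{\varepsilon}{16\Delta^2},\qquad h=\lceil2^{16}\eta^{-3}\rceil .
\]
Let $s\ge8/\eta$ be a multiple of $\tau$, and let $K_0=s^{2^h}$.

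A \emph{network with $K$ sites} consists of the following data. Each site owns $d/K$ of the labels $u_j$, and each label has one owner. Every two sites share a \emph{wire}, which is a variable of at most $W/K^2$ bits. Each site has a table indexed by its labels and its wires. The \emph{value} of the network is the sum, over all assignments to the wires, of the product of the tables. It is a function of $u$. The \emph{width} is the total number of bits of all wires, which is at most $W$.

\emph{Step 1: $G$ is the value of a network with $K=K_0$ sites.}
Give each site $\Delta d/K$ factors, including $d/K$ of the first $d$ factors together with the corresponding labels. A site receives a copy of every variable that occurs in its factors. For each variable, join the sites that hold a copy by a path of $L$-bit links, which force the copies to be equal. A site is an end of at most $2\Delta^2d/K$ links.

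Cut each link into $K$ strands of at most $2L/K$ bits, and route the $k$-th strand by way of the $k$-th site. Two sites are then joined by at most $2\cdot(2\Delta^2d/K)(2L/K)=W/K^2$ bits. The table of a site is the product of its factors and its equality conditions, summed over all its copies except the labels it owns. It is computed in time $\tO(2^{2W/K})$.

\emph{Step 2: one round.}
Let $K=k^2$ with $k\ge s$. We write the value of a network with $K$ sites as a sum of at most $2^{K^2}$ values of networks with $k$ sites. The width does not increase, and if it exceeds $\eta W$, it decreases by at least $2^{-16}\eta^3W$.

Place the sites in a $k\times k$ array. Merging each row into one site, and summing over the wires inside the row, gives a network with $k$ sites. Indeed, two rows are joined by at most $k^2\cdot W/K^2=W/k^2$ bits. The same holds for columns. If the width is at most $\eta W$, we simply merge the rows.

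Otherwise call a wire \emph{heavy} if it has at least $\eta W/K^2$ bits. The other wires have at most $\eta W/2$ bits in total, so at least $\eta K^2/2$ wires are heavy. A wire meets fewer than $2K\le\eta K^2/4$ wires, itself included. There are therefore at least $\eta^2K^4/16$ pairs of disjoint heavy wires. In a uniformly random placement, two disjoint wires are the diagonals of a rectangle of the array with probability
\[
\binom k2^2\Big/\Big(3\binom K4\Big)\ \ge\ \frac1{2K^2}.
\]
Fix a placement in which at least $\eta^2K^2/32$ rectangles have two heavy diagonals. Different rectangles have no diagonal in common.

Let $\ell=\lfloor\eta W/(960K^2)\rfloor$. In each of these rectangles, take $15\ell$ bits of the descending diagonal and $960\ell$ bits of the other one. Give the two ends separate copies of these bits: $i$ at the top left, $i'$ at the bottom right, $x$ at the top right, and $x'$ at the bottom left. The value is preserved if we multiply by $\ind{i=i'}\ind{x=x'}$ and sum over all four copies. Substitute \eqref{eq:identity} and expand the product over the rectangles. This gives at most $2^{K^2}$ terms, in each of which every rectangle uses one of the two sums in \eqref{eq:identity}.

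Consider a term in which at least half of the rectangles use the first sum, and merge the rows. For a rectangle that uses the first sum, $\alpha_1(i,x,r)$ is absorbed by the top row and $\beta_1(i',x',r)$ by the bottom row. Only $r$ passes between these rows, so $975\ell$ bits are replaced by $974\ell+1$ bits. For a rectangle that uses the second sum, the top row absorbs that entire sum as a table. Then $(i',x')$ passes between the rows, and the number of bits is unchanged.

In each remaining term, at least half of the rectangles use the second sum, and we merge the columns. Now $\alpha_2(i,x',r)$ belongs to the left column and $\beta_2(i',x,r)$ to the right column. As $|R_2|\le|R_1|$, the saving is at least as large. A first sum is absorbed by the left column, with $(i',x)$ passing between the columns. In both cases, for large $n$, the width decreases by at least
\[
\frac{\eta^2K^2}{64}\,(\ell-1)\ \ge\ 2^{-16}\eta^3W .
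\]

A merged table is computed by enumerating at most $W/k$ bits on the old wires of its sites, at most $W/k$ bits on its new wires, and at most $dL/k\le W/k$ bits of labels. Tabulating the arrays and the two sums in \eqref{eq:identity} takes time $\tO(2^{6W/K^2})$. The round therefore takes time $\tO(2^{3W/s})\le\tO(2^{\eta W})$.

\emph{Step 3: conclusion.}
After $h$ rounds, $G$ is a sum of $O(1)$ values of networks with $s$ sites and width at most $\eta W=\varepsilon dL/2$. Every assignment to the wires of one of these networks gives one term of the required form. Listing the terms takes time $\tO(2^{\eta W+dL/s})\le\tO(2^{\varepsilon dL})$, and $2^L=O(n)$.
\end{proof}

\subsubsection{Many evaluations of one trilinear form}

Let $M$ be an $I\times J\times T$ array with $N$ entries, and write $M(a,b,c)=\sum_{i,j,t}M[i,j,t]\,a_ib_jc_t$. Given many triples $(a,b,c)$, one can form each $a\otimes b$ and apply Fact~\ref{fact:mm}. This costs about $|I||J|+|T|\ge\sqrt N$ per triple. The next lemma gains a polynomial factor over $\sqrt N$. It packs many triples into a product of three matrices, using the construction of Ruzsa and Szemer\'edi \cite{rs} that is also familiar from fast matrix multiplication \cite{cw}. One index of that product then serves as the variable $x$ in \eqref{eq:identity}.

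\begin{lemma}\label{lem:batch}
There are absolute integer constants $\kappa\ge1$ and $c_0\ge2$ with the following property. Let $\tau=2\kappa+29$, let $\ell\ge1$ be an integer, and let
\[
|I|=2^{15\ell},\qquad|J|=2^{\kappa\ell},\qquad|T|=2^{(\kappa+14)\ell},\qquad N=|I||J||T|=2^{\tau\ell}.
\]
Given $M$ and $Q$ triples $(a,b,c)\in\R^I\times\R^J\times\R^T$, the sum of the $Q$ values $M(a,b,c)$ can be computed in time
\[
O\big(Q\,N^{1/2-1/(4\tau)}+N^{c_0}\big).
\]
\end{lemma}

\begin{proof}
Let $\nu=2^{960\ell}$ and $X=[\nu]$. With $k(\cdot)$ from Fact~\ref{fact:mm}, put $\kappa=1934\max\{3,k(2^{-14})\}$.

\emph{Step 1: packing.}
Take a set $\mathcal B\subseteq[\nu/4]$ from Fact~\ref{fact:behrend}, and let
\[
\mathcal T=\{(x,\,x+e,\,x+2e):\ x\in[\nu/2],\ e\in\mathcal B\}\subseteq X^3 .
\]
Then $|\mathcal T|=\Omega(\nu^22^{-\ell/8})$, and any two coordinates determine an element of $\mathcal T$. Suppose that $(x,y,\cdot)$, $(x,\cdot,z)$ and $(\cdot,y,z)$ all occur in $\mathcal T$. Then $y-x=e_1$, $z-x=2e_2$ and $z-y=e_3$ with $e_1,e_2,e_3\in\mathcal B$ and $e_1+e_3=2e_2$. Hence $e_1=e_2=e_3$, and the three elements coincide.

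Divide the input triples into $\lceil Q/|\mathcal T|\rceil$ groups of size $|\mathcal T|$, padding with zero triples. Index each group by $\mathcal T$. For the triple $(a,b,c)$ with index $(x,y,z)$, set
\[
A[y,z,i]=a_i,\qquad B[x,z,j]=b_j,\qquad C[x,y,t]=c_t,
\]
and let all other entries be zero. By the property just shown, the group contributes
\[
\sum M[i,j,t]\;A[y,z,i']\;B[x',z,j]\;C[x,y,t]\;\ind{i=i'}\,\ind{x=x'},
\]
where all indices are summed. By \eqref{eq:identity}, this equals $\langle P_1,Q_1\rangle+\langle P_2,Q_2\rangle$, where
\begin{align*}
P_1[r,y,j]&=\sum_{x',z}\Big(\sum_{i'}\beta_1(i',x',r)A[y,z,i']\Big)B[x',z,j],\\
Q_1[r,y,j]&=\sum_{x,t}\Big(\sum_i\alpha_1(i,x,r)M[i,j,t]\Big)C[x,y,t] &&(r\in R_1),\\
P_2[r,z,t]&=\sum_{x,y}\Big(\sum_{i'}\beta_2(i',x,r)A[y,z,i']\Big)C[x,y,t],\\
Q_2[r,z,t]&=\sum_{x',j}\Big(\sum_i\alpha_2(i,x',r)M[i,j,t]\Big)B[x',z,j] &&(r\in R_2).
\end{align*}
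Each of these four arrays has $S=2\nu^2|T|$ entries, because $|R_1||J|=|R_2||T|=2\nu|T|$. The arrays $A$, $B$ and $C$ are smaller.

\emph{Step 2: the arrays $P_1$ and $P_2$.}
Let $N_1=|R_1|\nu=2^{1934\ell+1}$. In the formula for $P_1$, the parenthesis is a matrix with rows $(r,y)$ and columns $(x',z)$. It has at most $N_1$ rows and columns and is built in time $O(N_1^3)=O(|J|)$. It is applied to $|J|$ vectors, one for each $j$. Use Fact~\ref{fact:mm} with $\eta=2^{-14}$. Since $N_1^{k(\eta)}=O(|J|)$ and $1934\eta<1/8$, the cost is $O(|J|N_12^{\ell/8})=O(S2^{\ell/8})$. For $P_2$, a matrix with at most $2\nu^2\le N_1$ rows and columns is applied to $|T|\ge|J|$ vectors. This also costs $O(S2^{\ell/8})$.

\emph{Step 3: the arrays $Q_1$ and $Q_2$.}
The linear maps $C\mapsto Q_1$ and $B\mapsto Q_2$ depend on $M$ but not on the group. Their matrices have at most $S=2^{(1934+\kappa)\ell+1}$ rows and columns. Build them once, and apply them to all groups together by Fact~\ref{fact:mm} with $\eta=1/(8(1934+\kappa))$. This costs $O(S2^{\ell/8})$ per group, plus a fixed power of $N$.

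All preparations take time bounded by a fixed power of $N$. For a suitable $c_0$, the total time is therefore
\[
O\Big(\frac{Q}{|\mathcal T|}\,S\,2^{\ell/8}+N^{c_0}\Big)=O\big(Q\,|T|\,2^{\ell/4}+N^{c_0}\big).
\]
Finally, $|T|2^{\ell/4}=2^{(\tau/2-1/4)\ell}=N^{1/2-1/(4\tau)}$.
\end{proof}

\subsubsection{The algorithm and its time complexity}

Take $\kappa$, $\tau$ and $c_0$ from Lemma~\ref{lem:batch}, and define, in this order,
\[
\theta=\frac1{16\tau},\qquad\gamma=\frac{\theta}{8c_0},\qquad\rho=\frac{\gamma\theta}{32},\qquad\Delta=\lceil6\rho^{-3}\rceil .
\]
Take $s$ and $K_0$ from Lemma~\ref{lem:split} for $\varepsilon=\rho$ and these values of $\Delta$ and $\tau$. Let $d_1\ge\Delta/\rho$ be a multiple of $16K_0$. None of these constants depends on $d$ or $n$. When $d$ is a multiple of $d_1$, set
\[
m=\lceil n^\gamma\rceil,\qquad g=\lceil(n/m)^{1/4}\rceil,\qquad a=\theta d,
\]
and let $b$ be the least integer with $4^b\ge\binom d4m+d$. Then $g^4m=\Theta(n)$, $4^b=\Theta(m)$ and $b\le L$.

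\begin{algorithm}[Calculation of $V(P,w)$ when $d_1$ divides $d$]\label{alg:main}\mbox{}
\begin{enumerate}
\item Construct the prisms and cells of Lemma~\ref{lem:cells}.
\item For each prism, compute the representation \eqref{eq:hard} of its hard points.
\item For each cell $\mathcal Z$, each product $f$ supplied by Lemma~\ref{lem:soft}, and each class $\mathcal C$ of the prism, apply Lemma~\ref{lem:split} to
\begin{equation}\label{eq:G}
G(u)=\sum_{x\in\mathcal Z}f(x)\prod_{j=1}^dw_j(x_j)\,\ind{x_j\ge\varphi_{\mathcal C,j}(u)} .
\end{equation}
\item In each resulting term, multiply out the first $15s/\tau$ tables, the next $\kappa s/\tau$ tables, and the last $(\kappa+14)s/\tau$ tables. This gives a triple of vectors and an ordered partition of $[d]$ into three sets.
\item For each prism, class $\mathcal C$ and ordered partition, regard $M_{\mathcal C}$ as a three-way array according to the partition. Apply Lemma~\ref{lem:batch}, with $\ell=bd/\tau$, to all corresponding triples from all cells of the prism.
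\item Return the sum of the results.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $\delta>0$ and $d_0$ such that, for every fixed $d\ge d_0$, the sum $V(P,w)$ can be computed deterministically in time $O(n^{(1/4-\delta)d})$ for arbitrary real weights. In particular, the exact EHVI for $n$ points and $d$ objectives can be calculated in this time.
\end{theorem}

\begin{proof}
Assume first that $d_1$ divides $d$.

\emph{Correctness.}
A cell is a box, so the condition $x\in\mathcal Z$ can be absorbed into the weights. The summand in \eqref{eq:G} then has at most $(5\rho^{-3}+1)d$ factors, each with at most $2\rho^{-3}+1$ variables. It is thus a $\Delta$-sparse product, and Step~3 is valid. By Lemmas~\ref{lem:soft} and~\ref{lem:hard}, the part of \eqref{eq:V} that belongs to $\mathcal Z$ is the sum of $\sum_uM_{\mathcal C}(u)G(u)$ over all $f$ and $\mathcal C$. Steps~3 and~4 write each such expression as a sum of values of trilinear forms, and Steps~5 and~6 add these values.

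\emph{Work that depends on the cells.}
There are $O(g^dm^{\theta d})$ cells. Each has $\tO(n^{10\rho d})$ products and $\tO(m^{4\rho d})$ classes. For one product and one class, writing the tables in \eqref{eq:G} takes time $\tO(n^\Delta)\le\tO(n^{\rho d})$. Lemma~\ref{lem:split} then takes time $\tO(n^{\rho d})$ and returns $O(n^{\rho d})$ terms. Since $\rho d\ge4$, the time of Steps~1 and~3 and the total number of triples are both
\[
\tO\big(g^dm^{\theta d}n^{15\rho d}\big).
\]
The arrays $M_{\mathcal C}$ have $N=2^{bd}=O(m^{d/2})$ entries. A triple therefore costs
\[
\tO\big(N^{1/2-1/(4\tau)}\big)=\tO\big(m^{(1/4-2\theta)d}\big)
\]
in Steps~4 and~5, including the time to write its vectors. As $g^dm^{d/4}=O(n^{d/4})$, this part of the work is
\begin{equation}\label{eq:cost1}
\tO\big(n^{d/4}\,m^{-\theta d}\,n^{15\rho d}\big)\ \le\ \tO\big(n^{(1/4-\gamma\theta/2)d}\big).
\end{equation}

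\emph{Work that depends only on the prisms.}
Step~2 takes time $\tO(m^{2d})$ per prism. There are at most $3^d$ ordered partitions, so a prism gives rise to $\tO(m^{4\rho d})$ applications of Lemma~\ref{lem:batch}. Each has the additive cost $O(m^{c_0d/2})$. Together this is $\tO(m^{c_0d})$ per prism. There are $O(g^{(1-\theta)d})$ prisms, which gives
\begin{equation}\label{eq:cost2}
\tO\big(n^{(1-\theta)d/4+\gamma c_0d}\big)=\tO\big(n^{(1/4-\theta/8)d}\big).
\end{equation}
Put $\delta=\gamma\theta/4$. Both \eqref{eq:cost1} and \eqref{eq:cost2} are $\tO(n^{(1/4-2\delta)d})$.

\emph{General $d$.}
Append fewer than $d_1$ coordinates to reach a multiple of $d_1$. In each new coordinate, rank the points arbitrarily and use the weights $w_j(i)=\ind{i=0}$. This leaves $V(P,w)$ unchanged. For $d\ge d_0=d_1/\delta$ we have $(1/4-2\delta)(d+d_1)<(1/4-\delta)d$, and the strict inequality absorbs the logarithmic factors. Lemma~\ref{lem:sum} gives the statement on the EHVI.
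\end{proof}

\subsection{Probability of Improvement (PoI)}

The predictive distribution enters Algorithm~\ref{alg:main} only through the weights. Other criteria are obtained by changing them.

\begin{corollary}
For every fixed $d\ge d_0$, the PoI and the hypervolume indicator can be calculated exactly in time $O(n^{(1/4-\delta)d})$.
\end{corollary}

\begin{proof}
For the PoI, set $t_{j,0}=-\infty$ and
\[
w_j(i)=\Phi\Big(\frac{t_{j,i+1}-\mu_j}{\sigma_j}\Big)-\Phi\Big(\frac{t_{j,i}-\mu_j}{\sigma_j}\Big).
\]
Then $\prod_jw_j(x_j)$ is the probability of the box with index $x$, so $\mathrm{PoI}=V(P,w)$. For the hypervolume, set $t_{j,0}=r_j$, $w_j(i)=t_{j,i+1}-t_{j,i}$ for $i<n$, and $w_j(n)=0$. Then $V(P,w)$ is the non-dominated volume inside the bounding box, and $\mathrm{HV}(\pfa)=\prod_j(t_{j,n}-r_j)-V(P,w)$.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

For every sufficiently large fixed number of objectives, the exponent of exact EHVI calculation has been lowered to $(1/4-\delta)d$. Box decomposition gives $\lfloor d/2\rfloor$ \cite{yang}, and the reduction to Chan's algorithm gives $d/3$ \cite{deng,chan2013}. The new exponent lies below the conjectured limit for combinatorial algorithms by an amount proportional to $d$. It also applies to the PoI and to the hypervolume indicator.

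The algorithm is not meant for use inside an optimizer, and we report no experiments. The constants were not optimized, and the proof gives an extremely small $\delta$ and an extremely large $d_0$. The calculation also relies on cancellation, so it presumes exact arithmetic. Theorem~\ref{thm:main} does not improve the known bounds for small $d$.

Two questions remain. The first is how small the coefficient of $d$ can be. By the reductions in Section~\ref{sec:intro}, time $n^{o(d)}$ for the sum \eqref{eq:V} would detect $k$-cliques in time $N^{o(k)}$, but a stronger version of Lemma~\ref{lem:batch} would increase $\delta$ directly. The second concerns correlated objectives. Their weights do not factor over the coordinates, so Lemma~\ref{lem:sum} does not apply to them.

\end{document}
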